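# Bounded Queues and Bounded Total Utility Loss by Centralized Pricing in Static Multihop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dual solution of Lin and Shroff to joint rate control and scheduling, diminishing stepsizes give optimal rates and a constant stepsize gives bounded queues. We show that no stepsize sequence fixed in advance gives both on every network. We then obtain both by changing only the price update. The channel and the users are static. The new update is centralized, and it uses a bound $\beta$ on marginal utilities and a bound $G$ on the traffic per slot.

With $n$ queues, the rates converge to the optimum, each queue stays $O(Gn\log n)$, and the total utility loss over any time interval is $O(\beta Gn\log n)$. The scheduling problem is solved only $O(n\log n\log^2T)$ times in $T$ slots. When excess traffic is counted as a loss, the loss bound is optimal up to a factor $O(\log n)$ among deterministic price controllers that do not know the achievable link rates. With a $\gamma$-approximate scheduler, bounds of the same order on queues, loss and scheduler calls hold relative to the capacity region scaled by $\gamma$.

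## 1 Introduction

The links of a multihop wireless network interfere with each other, so the rates that the network can offer to its users depend on how the links are scheduled. Lin and Shroff [1] showed that one price per queue is enough to coordinate the two decisions. Each user maximizes its utility minus its payment, the scheduler solves the MaxWeight problem of [2], and the prices follow a subgradient iteration. Their main result (Proposition 1 of [1]) is that the rates converge to the optimum under diminishing stepsizes. Their queue bound (Proposition 2 of [1]) needs a constant stepsize, which gives only approximately optimal rates.

Much later work addresses this conflict. A utility gap of $O(\epsilon)$ is achievable with queues of size $O(1/\epsilon)$ [3]. Under further assumptions the queues can be reduced to $O(\log(1/\epsilon))$ [4] or $O(1/\sqrt\epsilon)$ [5]. The strongest results that we know for static networks remove the gap by changing the subproblems:

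- Yu and Neely [6] obtain bounded queues and an $O(1/T)$ average utility gap for links with fixed capacities and no interference.
- Wang and Shroff [7] allow interference, with finitely many schedules. They obtain optimal utility, bounded queues and, for strongly concave utilities, linear convergence. In every slot they solve a quadratic program over the convex hull of all schedules.

In both works the users must follow a prescribed proximal rule. For users who simply respond to prices, Turan, Hutchinson and Alizadeh [8] keep every iterate feasible with a total loss of $O(\log T)$, assuming smooth, strongly concave utilities and a known feasible set. For approximate schedulers, the analysis in [9] again leaves a gap that depends on the stepsize.

In this work we keep both subproblems of [1] and redesign the price update. The network acts on every price that is posted, so every experiment by the controller costs utility and creates backlog. For a static network with any compact rate region, we bound these costs for all time by $O(n\log n)$, in units given by $\beta$ and $G$. The scheduler is called a polylogarithmic number of times, and it may be approximate. To our knowledge, bounded queues together with bounded total loss were not previously known with the subproblems of [1], or with an approximate scheduler. Unlike the price updates in [1, 6, 7], ours is centralized, and we do not claim the linear convergence of [7].

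Our solution builds on several known ideas:

- New prices are chosen by a variant of the method of inscribed ellipsoids [10].
- Old prices are reposted with weights given by linear programming duality, as in the accuracy certificates of [11].
- These weights are rounded to whole slots by a linear dependence argument in the style of Bárány and Grinberg [12].
- The set of candidate prices is enlarged at many scales, as in contextual search [13].

Low-regret cutting-plane methods were introduced in [14]. Horizon-independent regret polynomial in the dimension is now known for that problem and for the related inverse optimization problem [15, 16, 17, 18]. Those bounds measure all cuts at one fixed hidden point. We must measure each cut at the worst point still possible when the cut is made. For this larger quantity the John ellipsoid argument of [14] gives $\exp(O(n\log n))$, and we prove $O(n\log n)$.

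Section 2 describes the model, and Section 3 presents the solution. Section 4 treats two special cases, Section 5 gives converse results, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 The System Model

We use the model of [1]. Time is slotted. Let $\mathcal R$ be the fixed set of nonnegative link rate vectors that can be used in a slot, and assume that its convex hull $\mathrm{Co}(\mathcal R)$ is compact. A link may leave part of its rate unused, so $\mathcal R$ is closed under lowering coordinates towards zero.

User $s$ sends at rate $x_s\in[0,M_s]$ from node $f_s$ to node $d_s\ne f_s$. Its utility $U_s$ is strictly concave, nondecreasing and continuously differentiable on $[0,M_s]$. Write $U(x)=\sum_sU_s(x_s)$.

**The Route-Independent Case.** An action $y$ consists of $x$ and a link rate vector $r^d\ge0$ for each destination $d$, with $\sum_dr^d\in\mathrm{Co}(\mathcal R)$. Node $i$ has a queue for each destination $d\ne i$, with net input
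$$z_i^d(y)=\sum_{s:f_s=i,\,d_s=d}x_s+\sum_jr^d_{ji}-\sum_jr^d_{ij}.$$

**The Route-Dependent Case.** An action $y$ consists of path rates $x_{sv}\ge0$, with $x_s=\sum_vx_{sv}$, and a vector $r\in\mathrm{Co}(\mathcal R)$. Each link has a queue, with net input
$$z_{ij}(y)=\sum_{s,v}H_{ij}^{sv}x_{sv}-r_{ij},$$
where $H$ is the routing matrix. As in [1], traffic is charged to all links of its path in the same slot.

We treat the two cases together and number the queues $l=1,\dots,n$. The set $Y$ of actions is convex and compact, and $z:Y\to\mathbb R^n$ is linear. The problem is
$$\max_{y\in Y}\ U(x)\quad\text{subject to}\quad z(y)\le0.\tag{1}$$
Let $U^*$ be its value and $y^*$ an optimal action. The optimal rate vector $x^*$ is unique.

For prices $q\ge0$, define
$$L(y,q)=U(x)-\langle q,z(y)\rangle,\qquad D(q)=\max_{y\in Y}L(y,q)=\sum_sB_s(q)+V(q).$$
Here $B_s(q)$ is the largest value of utility minus payment for user $s$. The user pays $q_{f_s}^{d_s}$ per unit in the first case, and the sum of the link prices along the path in the second. The scheduling problem is
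$$V(q)=\max_{r\in\mathcal R}\sum_{(i,j)}w_{ij}r_{ij},\tag{2}$$
where $w_{ij}=[\max_d(q_i^d-q_j^d)]^+$ with $q_d^d=0$ in the first case, and $w_{ij}=q_{ij}$ in the second. Let $\Phi$ be the set of minimizers of $D$.

A *price controller* posts $q(t)\ge0$ in slot $t$, using only the past prices and net inputs. The users and the scheduler respond with an action $y(t)$ that maximizes $L(\cdot,q(t))$. They break ties by a fixed rule, so equal prices produce equal responses. With $z(t)=z(y(t))$, the queues obey
$$Q(t+1)=[Q(t)+z(t)]^+,\qquad Q(1)=0.\tag{3}$$
Thus $Q_l(t+1)$ is the largest sum of $z_l$ over a possibly empty interval of slots ending at $t$. The controller of [1] is
$$q(t+1)=[q(t)+h_tz(t)]^+.\tag{4}$$

Our controller knows neither the utilities nor $\mathcal R$. It is given two numbers
$$\beta\ge\max_sU_s'(0),\qquad G\ge\max_{y\in Y}\|z(y)\|_1.$$
Taking all links idle shows that $G\ge\sum_sM_s$.

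**Lemma 1** *There exists $q^*\in\Phi\cap[0,\beta]^n$, and $D(q^*)=U^*$.*

**Proof:** Since $Y$ is convex and compact, the minimax theorem gives $\inf_{q\ge0}D(q)=U^*$. Replace each $q_l$ by $\min(q_l,\beta)$. No weight $w_{ij}$ increases, so $V$ does not increase. A unit price faced by a user is either unchanged, or at least $\beta$ both before and after the replacement. Nothing is sent at a price of at least $\beta$, so $B_s$ is unchanged. Hence the continuous function $D$ attains its infimum on $[0,\beta]^n$. *Q.E.D.*

## 3 The Solution

The response $z$ to a price $q$ tells the controller that $\langle z,q^*-q\rangle\ge0$. It also adds $z$ to the queues. We use the first fact to choose new prices, and we repost old prices to cancel the backlog.

### 3.1 Probing and Replaying

We describe the algorithm abstractly, because it will be used twice. Let $K=[0,1]^m$. In each slot the controller plays a point $c\in K$ and observes an affine function $\ell_c$ that depends only on $c$. Assume:

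- **(A1)** $|\ell_c|\le1$ on $K$.
- **(A2)** $\ell_c(c)\le0$.
- **(A3)** Some point $u^\circ\in K$ satisfies $\ell_c(u^\circ)\ge0$ for all $c$.

The algorithm runs in phases. Phase $k$ begins by playing a point $c_k$, called a *probe*. Write $\ell_k=\ell_{c_k}$ and
$$P_k=\{u\in K:\ell_i(u)\ge0\text{ for all }i\le k\},\qquad P_0=K.$$
For each *scale* $j\ge1$, set
$$\nu_j=4^{-j},\qquad\epsilon_j=2^{-2^j},\qquad\rho_j=\frac{\nu_j\epsilon_j}{32m},$$
$$P_k^j=\{u\in[-\rho_j,1+\rho_j]^m:\ell_i(u)\ge-2\rho_j\text{ for all }i\le k\}.$$
Let $\mathbb B$ be the Euclidean unit ball. We inscribe one ellipsoid at each scale and require a common center:
$$\Psi(k,J)=\max\Big\{\sum_{j=1}^J\nu_j\ln\det A_j\ :\ c\in P_k,\ A_j\succ0,\ c+A_j\mathbb B\subseteq P_k^j\Big\}.\tag{5}$$
This is a convex program in $c$ and the symmetric matrices $A_j$.

To *thin* a vector $\mu\ge0$ means to replace it by a nonnegative vector with the same $\sum_i\mu_i$, the same $\sum_i\mu_i\ell_i$, and at most $m+2$ nonzero entries. This is possible by Carathéodory's theorem, since the affine functions form a space of dimension $m+1$.

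The algorithm keeps a *debt* $\delta_i$ for each probe. This is the number of slots, possibly fractional, still owed to $c_i$. To *settle* means the following: while some $\delta_i\ge1$, play $c_i$ for one slot and decrease $\delta_i$ by one.

**The Probe-and-Replay Solution** (phase $k=1,2,\dots$):

1. Let $J_k=\lceil\log_2(k+1)\rceil$, and let $c_k$ be an optimal center for $\Psi(k-1,J_k)$. Play $c_k$ for one slot and set $\delta_k=-1$.

2. Compute the *width* $\omega_k=\max_{P_k}\ell_k\in[0,1]$. Linear programming duality gives $\mu\in\mathbb R_+^k$ with
$$\ell_k+\sum_{i\le k}\mu_i\ell_i\le\omega_k\quad\text{on }K.\tag{6}$$
Thin $\mu$. With $e_k$ the $k$th unit vector, define the *plan*
$$\pi^k=\lambda_k(e_k+\mu),\qquad\lambda_k=1+\frac1{k^2(\omega_k+2^{-k})}.$$

3. Add $\pi^k$ to $\delta$ in $\lceil\|\pi^k\|_1\rceil$ equal instalments, settling after each one.

4. Now $\delta\ge0$, because $\pi^k_k\ge1$. Thin $\delta$ and settle once more.

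Inequality (6) says that replays cancel the effect of probe $k$ up to its width. The factor $\lambda_k$ lengthens a phase whose width is small, which makes probes rare. The key fact is that the widths are summable.

**Lemma 2** *Under (A1)–(A3), for each $j\ge1$ the number $N_j$ of phases with $\omega_k>\epsilon_j$ is at most $261\cdot4^jm\ln(2m)$. Consequently $\sum_k\omega_k\le3400\,m\ln(2m)$.*

Define $\Gamma_m=3500\,m\ln(2m)$. We have not optimized the constant.

**Lemma 3** *Under (A1)–(A3), the points $c(t)$ played by the algorithm satisfy*
$$\sum_{t\in I}\ell_{c(t)}(u)\le\Gamma_m$$
*for every finite interval $I$ of slots and every $u\in K$. The first $T$ slots contain $O(m\ln(2m)\ln^2(2T))$ probes, with an absolute implied constant.*

The proofs are in Appendices A and B.

### 3.2 The Case of Exact Scheduling

Take $m=n$. To play $c$, post the price $q=2\beta c$, observe the net input $z$, and set
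$$\ell_c(u)=\langle z,u-c\rangle/G.\tag{7}$$
The following is our main result. It is proved in Appendix C.

**Proposition 1** *In either routing case of Section 2, this controller has the following properties.*

*a) The dual gaps are summable:*
$$\sum_{t=1}^\infty[D(q(t))-U^*]\le2\beta G\Gamma_n.$$
*Moreover, $\mathrm{dist}(q(t),\Phi)\to0$ and $x(t)\to x^*$.*

*b) For every finite interval $I$ of slots,*
$$\sum_{t\in I}[U^*-U(x(t))]+2\beta\,\Big\|\Big[\sum_{t\in I}z(t)\Big]^+\Big\|_1\le2\beta G\Gamma_n.\tag{8}$$

*c) $Q_l(t)\le2G\Gamma_n$ for all $l$ and $t$.*

*d) Only $O(n\ln(2n)\ln^2(2T))$ distinct prices are posted in the first $T$ slots.*

Parts a) and c) give the convergence in Proposition 1 of [1] and the stability in Proposition 2 of [1] under a single policy. By part b), the average utility over *any* window of $T$ slots is at least $U^*-2\beta G\Gamma_n/T$. None of the bounds depends on the curvature of the utilities, the shape of $\mathrm{Co}(\mathcal R)$, or a Slater margin. In the route-dependent case the total rates $x_s(t)$ converge, although the split over paths may oscillate.

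Problem (2) has to be solved only at probes, since the schedules can be stored. Probes are also the only slots in which the controller collects measurements.

The queue bound extends to store-and-forward operation in the route-independent case. Write $z_l(t)=\mathrm{in}(t)-\mathrm{out}(t)$, and suppose that the physical queue satisfies $Z(1)=0$ and
$$Z(t+1)\le[Z(t)-\mathrm{out}(t)]^++\mathrm{in}(t).$$
Induction on $t$ gives $Z(t)\le Q_l(t)+\sup_\tau\mathrm{in}(\tau)$.

### 3.3 The Case of Imperfect Scheduling

Suppose now that the users respond exactly, but the scheduler returns only some $r\in\mathcal R$, determined by $q$, with
$$\sum w_{ij}r_{ij}\ge\gamma V(q),\qquad0<\gamma\le1.$$
Links of zero weight stay idle. In the route-independent case, every other link serves a destination that attains its weight. Following [9], we compare with the value $U_\gamma^*$ of (1) when $\mathcal R$ is replaced by $\gamma\mathcal R$.

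The functions (7) need no longer satisfy (A3). We therefore treat the utility loss as one more coordinate, as in Blackwell approachability [19]. Take $m=n+1$ and write $c=(c^0,c')$, with $c^0$ a scalar.

- If $c^0>0$, post $q=\beta c'/c^0$.
- If $c^0=0$ and $c'\neq0$, post the multiple of $c'$ whose smallest positive entry is $\beta$.
- If $c=0$, post $q=0$.

After observing $z$, set
$$\eta=\min\{-\langle q,z\rangle/\beta,\ G\},\qquad\ell_c(u^0,u')=\frac{u^0\eta+\langle u',z\rangle}{2G}.\tag{9}$$

**Proposition 2** *With a $\gamma$-approximate scheduler, this controller satisfies*
$$\sum_{t\in I}[U_\gamma^*-U(x(t))]\le2\beta G\Gamma_{n+1},\qquad Q_l(t)\le2G\Gamma_{n+1}$$
*for all finite intervals $I$ and all $l,t$. It posts $O(n\ln(2n)\ln^2(2T))$ distinct prices in the first $T$ slots.*

The controller does not need to know $\gamma$. For the proof, see Appendix D.

## 4 Special Cases

### 4.1 With Joint Power Control

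When link rates are proportional to the signal-to-interference ratio, Section 4.1 of [1] reduces (2) to a search over the $2^N$ on-off patterns of the $N$ nodes. Iteration (4) calls for this search in every slot. By Proposition 1, $O(n\ln(2n)\ln^2(2T))$ searches suffice for $T$ slots.

### 4.2 Without Joint Power Control

When link capacities are fixed and each node takes part in at most one transmission, (2) is a maximum weighted matching problem. The greedy matching considered in Section 4.2 of [1] has at least half the optimal weight. Proposition 2 therefore applies with $\gamma=1/2$. The queues stay bounded, and the total utility over any $T$ consecutive slots is at least $TU^*_{1/2}-2\beta G\Gamma_{n+1}$.

## 5 Converse Results

The bounds in parts a) and b) of Proposition 1 are optimal up to a factor $O(\ln n)$ for deterministic controllers.

**Proposition 3** *Let $n$ be even. For every deterministic price controller that is not told $\mathcal R$, there is a network with $n$ queues, admitting $\beta=1$ and $G=3$, with the following property. For all $T\ge n/2$, both $\sum_{t\le T}[D(q(t))-U^*]$ and the left side of (8) for $I=\{1,\dots,T\}$ are at least $n/160$.*

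Nor can Proposition 1 be obtained by choosing the stepsizes in (4) in advance.

**Proposition 4** *For every sequence $h_t>0$ there is a network with at most two links, admitting $\beta=2$ and $G=3$, on which iteration (4) started from $q(1)=0$ either has an unbounded queue or fails to satisfy $x(t)\to x^*$.*

The proofs are in Appendices E and F.

## 6 Conclusion

In a static multihop wireless network, the decomposition of Lin and Shroff supports optimal rates, bounded queues and bounded total utility loss at the same time. Only the price update has to change, and the scheduling problem is then solved rarely. With an approximate scheduler, the bounds on queues and loss persist relative to the scaled capacity region.

Our controller is centralized, and the analysis assumes that its convex and linear programs are solved exactly. Natural next steps are to find a local update with the same guarantees, to remove the remaining logarithmic factor, and to allow fading.

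## Appendix

### A Proof of Lemma 2

Throughout, $\|\cdot\|$ is the Euclidean norm, and $|E|=\det A$ for an ellipsoid $E=c+A\mathbb B$. We begin with a version of the volume inequality behind [10].

**Lemma 4** *Let $E=c+A\mathbb B$ and $E'=c'+A'\mathbb B$ satisfy $\|A'^{-1}(c'-c)\|\ge1/2$. Then $\mathrm{Co}(E\cup E')$ contains an ellipsoid $E''$ centered at $(c+c')/2$ with $|E''|^2\ge\frac{65}{64}|E||E'|$.*

**Proof:** The statement is affine invariant. By simultaneous diagonalization we may assume that
$$E=-b+\Delta\mathbb B,\qquad E'=b+\Delta^{-1}\mathbb B,$$
with $\Delta$ positive and diagonal. Then $|E||E'|=1$, and the hypothesis reads $\|\Delta b\|\ge1/4$.

If some entry of $\Delta$ is at least $2$, take $E''=\frac12(\Delta+\Delta^{-1})\mathbb B$. It lies in $\frac12(E+E')$, and $|E''|\ge5/4$.

Otherwise $\|b\|\ge1/8$. The support function $h$ of the convex hull satisfies
$$h(\xi)+\langle b,\xi\rangle\ge\|\Delta\xi\|,\qquad h(\xi)-\langle b,\xi\rangle\ge\|\Delta^{-1}\xi\|.$$
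Adding these gives $h\ge0$. Multiplying them and using the Cauchy–Schwarz inequality gives $h(\xi)^2\ge\|\xi\|^2+\langle b,\xi\rangle^2$. Hence the hull contains $E''=(\mathrm{Id}+bb^T)^{1/2}\mathbb B$, and $|E''|^2=1+\|b\|^2\ge65/64$. *Q.E.D.*

**Step 1: the range of $\Psi$.** By (A1), the gradient of each $\ell_i$ has $1$-norm, and hence Euclidean norm, at most $2$. Thus $u^\circ+\rho_j\mathbb B\subseteq P_k^j$, and (5) is feasible. Hadamard's inequality gives $\det A_j\le(1/2+\rho_j)^m\le1$ for every feasible $A_j$. The maximum in (5) is attained by compactness, and
$$0\ge\Psi(k,J)\ge-m\sum_{j\ge1}\nu_j\ln\frac1{\rho_j}=-m\Big(\frac13\ln m+\frac{32}9\ln2\Big)\ge-4m\ln(2m).$$
The value $\Psi(k,J)$ is nonincreasing in $k$. It is also nonincreasing in $J$, because every term is nonpositive. Therefore
$$\sum_{k\ge1}[\Psi(k-1,J_k)-\Psi(k,J_k)]\le4m\ln(2m),\tag{10}$$
and each summand is nonnegative.

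**Step 2: each ellipsoid controls all of $P_k$.** Let $(c,A_1,\dots,A_J)$ be optimal in (5). We claim that
$$\|A_j^{-1}(u-c)\|\le4m/\nu_j\qquad\text{for all }u\in P_k,\ j\le J.\tag{11}$$
Put $a=u-c$ and $\theta=\nu_j/m\le1/4$. For each scale $i\le J$, the set
$$c+(1-2\theta)A_i\mathbb B+[0,2\theta]\,a$$
lies in the convex hull of $u$ and $c+A_i\mathbb B$, and hence in $P_k^i$. Comparing support functions shows that this set contains the ellipsoid with center $c+\theta a\in P_k$ and matrix
$$\tilde A_i=\big((1-2\theta)^2A_i^2+\theta^2aa^T\big)^{1/2}.$$
These ellipsoids are feasible for (5). Since $\ln(1-2\theta)\ge-4\theta$,
$$\ln\det\tilde A_i\ge\ln\det A_i-4\theta m+\tfrac12\ln\big(1+\theta^2\|A_i^{-1}a\|^2\big).$$
Optimality and $\sum_i\nu_i\le1/3$ now give
$$\frac{\nu_j}2\ln\big(1+\theta^2\|A_j^{-1}a\|^2\big)\le\frac{4\theta m}3=\frac{4\nu_j}3.$$
Thus $\theta^2\|A_j^{-1}a\|^2\le e^{8/3}-1<16$, which proves (11).

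**Step 3: a wide cut lowers $\Psi$.** Suppose that $\omega_k>\epsilon_j$ and $k\ge2^{j-1}$, so that $j\le J_k$. Let $(c_k,(A_i))$ and $(c',(A_i'))$ be optimal for $\Psi(k-1,J_k)$ and $\Psi(k,J_k)$, respectively. Let $g$ be the gradient of $\ell_k$.

By (A2) and (A3), $\ell_k$ vanishes at some point of the segment from $c_k$ to $u^\circ$, and this point belongs to $P_k$. Hence $\omega_k=\langle g,u-u'\rangle$ for some $u,u'\in P_k$. By (11),
$$\epsilon_j<\omega_k\le\frac{8m}{\nu_j}\|A_j'g\|,$$
so $\|A_j'g\|>4\rho_j$.

The inclusion $c'+A_j'\mathbb B\subseteq P_k^j$ gives $\ell_k(c')\ge\|A_j'g\|-2\rho_j$. Since $\ell_k(c_k)\le0$, we obtain
$$\langle g,c'-c_k\rangle\ge\tfrac12\|A_j'g\|>0.$$
The Cauchy–Schwarz inequality yields $\|A_j'^{-1}(c'-c_k)\|\ge1/2$.

Both solutions are feasible for $\Psi(k-1,J_k)$. We form a third feasible solution with center $(c_k+c')/2$. At scale $j$ we use Lemma 4. At every other scale we use $(A_i+A_i')/2$ and the concavity of $\ln\det$. This gives
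$$\Psi(k-1,J_k)\ge\frac{\Psi(k-1,J_k)+\Psi(k,J_k)}2+\frac{\nu_j}2\ln\frac{65}{64}.$$
So the $k$th summand of (10) is at least $\nu_j\ln(65/64)\ge\nu_j/65$.

**Step 4: counting.** It follows that
$$N_j\le2^{j-1}+260\cdot4^jm\ln(2m)\le261\cdot4^jm\ln(2m).$$
Finally, $\omega_k\le1$ and $4+\sum_{j\ge1}4^{j+1}\epsilon_j<13.02$. Hence
$$\sum_k\omega_k\le N_1+\sum_{j\ge1}\epsilon_jN_{j+1}\le3400\,m\ln(2m).$$
*Q.E.D.*

### B Proof of Lemma 3

Every phase uses at least one slot and finitely many slots, so the algorithm is defined for all time.

We first show that $\|\delta\|_1\le2m+6$ always. Between phases, $\delta$ has at most $m+2$ nonzero entries, all in $[0,1)$. A plan has at most $m+3$ nonzero entries, including entry $k$. So just before each instalment, $\delta$ has at most $2m+5$ nonzero entries, all in $[-1,1)$. An instalment increases $\|\delta\|_1$ by at most one. Settling and thinning do not increase it.

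Let $F_k=\sum_i\pi_i^k\ell_i$. By (6),
$$F_k\le\lambda_k\omega_k\le\omega_k+k^{-2}\quad\text{on }K.$$
Let $\theta_k(t)\in[0,1]$ be the fraction of plan $k$ added to the debt by the end of slot $t$. It is nondecreasing in $t$. Each operation of the algorithm preserves the identity
$$\sum_{\tau\le t}\ell_{c(\tau)}+\sum_i\delta_i(t)\ell_i=\sum_k\theta_k(t)F_k.$$
Subtract this identity at the two ends of $I$. By (A1) and Lemma 2, for $u\in K$,
$$\sum_{t\in I}\ell_{c(t)}(u)\le\sum_k(\omega_k+k^{-2})+2(2m+6)\le\Gamma_m.$$

It remains to count the probes. The claim is trivial for $T\le m$, so let $T>m$. The number of slots used plus $\sum_i\delta_i$ always equals the total mass of the instalments added so far. Hence a phase $k$ completed by slot $T$ has $k\le T$ and $\lambda_k\le T+m+2\le3T$.

With $\epsilon=1/(6T^3)$, this gives $\omega_k+2^{-k}\ge2\epsilon$. So either $\omega_k\ge\epsilon$ or $k\le\log_2(1/\epsilon)$. The least $j$ with $\epsilon_j<\epsilon$ satisfies $2^j\le2\log_2(1/\epsilon)$. By Lemma 2, the number of probes is at most
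$$1+\log_2(1/\epsilon)+N_j=O(m\ln(2m)\ln^2(2T)).$$
*Q.E.D.*

### C Proof of Proposition 1

The functions (7) clearly satisfy (A1) and (A2). Take $q^*$ from Lemma 1. If $y$ is the response to $q$, then
$$\langle z(y),q^*-q\rangle=[D(q)-U^*]+[U^*-L(y,q^*)],\tag{12}$$
and both brackets are nonnegative. So (A3) holds with $u^\circ=q^*/(2\beta)$. Lemma 3 gives part d), and it also gives
$$\sum_{t\in I}\langle z(t),p-q(t)\rangle\le2\beta G\Gamma_n\qquad\text{for all }p\in[0,2\beta]^n.\tag{13}$$

*Proof of part a):* Take $p=q^*$ in (13). By (12), both brackets are summable over $t$, with total at most $2\beta G\Gamma_n$. Hence $D(q(t))\to U^*$. The prices lie in a compact set and $D$ is continuous, so $\mathrm{dist}(q(t),\Phi)\to0$.

Also $L(y(t),q^*)\to U^*$, so every limit point of $y(t)$ maximizes $L(\cdot,q^*)$. By strict concavity, all maximizers have the same user rates. One maximizer is $y^*$, since $L(y^*,q^*)\ge U^*$. Therefore $x(t)\to x^*$.

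*Proof of part b):* We have $U^*\le D(q(t))=U(x(t))-\langle q(t),z(t)\rangle$. Combine this with (13), taking $p_l=2\beta$ where $\sum_{t\in I}z_l(t)>0$ and $p_l=0$ elsewhere.

*Proof of part c):* Take $p=q^*+\beta e_l$ in (13). Since (12) is nonnegative, we obtain $\sum_{t\in I}z_l(t)\le2G\Gamma_n$ for every interval $I$. The claim follows from (3). *Q.E.D.*

### D Proof of Proposition 2

For any response, $\langle q,z\rangle$ equals the total payment of the users minus the nonnegative weight of the schedule. User $s$ pays at most $U_s(x_s)-U_s(0)\le\beta M_s$, since it could send nothing. Thus $\langle q,z\rangle\le\beta G$ and $|\eta|\le G$. This proves (A1) for (9).

If $c^0>0$, then $c^0\eta\le-\langle c',z\rangle$. If $c^0=0$, then every unit price is either zero or at least $\beta$. In that case the users pay nothing, so $\langle c',z\rangle\le0$. This proves (A2). Condition (A3) holds with $u^\circ=0$.

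Weak duality for the network with rate set $\gamma\mathcal R$ gives
$$U(x)-\langle q,z\rangle\ge\sum_sB_s(q)+\gamma V(q)\ge U_\gamma^*.$$
We also have $U_\gamma^*-U(x)\le\sum_s[U_s(M_s)-U_s(0)]\le\beta G$. Together these give
$$U_\gamma^*-U(x)\le\beta\eta.$$

Lemma 3 with $u=(1,0)$ now bounds the utility loss. With $u=(0,e_l)$ it gives $\sum_{t\in I}z_l(t)\le2G\Gamma_{n+1}$, which bounds the queues. The number of distinct prices is at most the number of probes. *Q.E.D.*

### E Proof of Proposition 3

Take $n$ links, of which at most one can be active in a slot. Link $l$ has rate $\kappa_l$ and carries one single-hop user, with
$$U_l(x)=x-nx^2/4,\qquad0\le x\le2/n.$$
For $\kappa_l\le1$, the values $\beta=1$ and $G=3$ are valid. The user responds with $x_l=\frac2n(1-q_l)^+$. The scheduler serves, at full rate, the lowest-numbered link that maximizes $\kappa_lq_l$.

In network $\mathcal N_0$, all $\kappa_l=1$. Run the controller on $\mathcal N_0$ for $n/2$ slots, and choose a set $W$ of $n/2$ links that were never served. In network $\mathcal N_1$, set $\kappa_l=1/2$ on $W$ and $\kappa_l=1$ elsewhere. By induction, the prices and responses in the first $n/2$ slots are the same in both networks.

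The capacity constraint is $\sum_lx_l/\kappa_l\le1$. The optimal rates in $\mathcal N_0$ all equal $1/n$. In $\mathcal N_1$ they equal $2/(5n)$ on $W$ and $6/(5n)$ elsewhere, since these rates make the constraint tight and give $\kappa_lU_l'(x_l)=2/5$ for every $l$.

The two optimal vectors are at squared distance $1/(5n)$. So the squared distances from any $x(t)$ to the two of them sum to at least $1/(10n)$. In one of the two networks, therefore,
$$\sum_{t\le n/2}\frac n4\|x(t)-x^*\|^2\ge\frac n{160}.\tag{14}$$

If $y$ maximizes $L(\cdot,q)$, strong concavity gives
$$L(y,q)-L(y',q)\ge\frac n4\|x-x'\|^2\quad\text{for all }y'\in Y.$$
Apply this first to $(y,y',q)=(y(t),y^*,q(t))$, using $L(y^*,q(t))\ge U^*$. Then apply it to $(y^*,y(t),q^*)$. We find that each bracket in (12) is at least $\frac n4\|x(t)-x^*\|^2$.

The first claim now follows from (14). So does the second, because $q^*\in[0,\beta]^n$ makes the left side of (8) at least $\sum_{t\in I}[U^*-L(y(t),q^*)]$. *Q.E.D.*

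### F Proof of Proposition 4

Suppose first that $h_t\not\to0$, and take $\mathcal N_0$ with $n=2$. If $x(t)\to x^*=(1/2,1/2)$, then $q(t)\to(1/2,1/2)$. In each slot some link $l$ is not served, and its price rises by $h_tx_l(t)$. This forces $h_t\to0$, a contradiction.

Suppose next that $h_t\to0$. Choose integers $T_j\ge2^j$ with $T_j^{-1}\sum_{t\le T_j}h_t\le2^{-j}$, and put
$$\zeta_t=\alpha\Big(2^{-t}+\sum_{j\ge1:\,T_j\ge t}\frac1{T_j}\Big).$$
This sequence decreases strictly to zero, and $\sum_t\zeta_t=\infty$. For small $\alpha>0$ we also have $\zeta_1\le1$ and $\sum_th_t\zeta_t\le1$. Define $p_1=0$ and $p_{t+1}=p_t+h_t\zeta_t$. Then $p_t$ increases strictly to a limit $p_\infty\le1$.

Take one link that is always served at rate $1$, and one user with $M=1+\zeta_1$. Define $U'$ by linear interpolation between the values
$$U'(0)=2,\qquad U'(1)=p_\infty,\qquad U'(1+\zeta_t)=p_t\quad(t\ge1).$$
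This function is continuous, nonnegative and strictly decreasing, so $U$ is an admissible utility. By induction, iteration (4) gives $q(t)=p_t$ and $z(t)=\zeta_t$. Hence $Q(t)=\sum_{\tau<t}\zeta_\tau\to\infty$. *Q.E.D.*

## References

[1] X. Lin and N. B. Shroff, "Joint Rate Control and Scheduling in Multihop Wireless Networks," in *Proceedings of the IEEE Conference on Decision and Control*, 2004.

[2] L. Tassiulas and A. Ephremides, "Stability Properties of Constrained Queueing Systems and Scheduling Policies for Maximum Throughput in Multihop Radio Networks," *IEEE Transactions on Automatic Control*, vol. 37, no. 12, 1992.

[3] M. J. Neely, E. Modiano, and C.-P. Li, "Fairness and Optimal Stochastic Control for Heterogeneous Networks," *IEEE/ACM Transactions on Networking*, vol. 16, no. 2, 2008.

[4] M. J. Neely, "Super-Fast Delay Tradeoffs for Utility Optimal Fair Scheduling in Wireless Networks," *IEEE Journal on Selected Areas in Communications*, vol. 24, no. 8, 2006.

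[5] J. Liu, A. Eryilmaz, N. B. Shroff, and E. S. Bentley, "Heavy-Ball: A New Approach to Tame Delay and Convergence in Wireless Network Optimization," in *Proceedings of IEEE INFOCOM*, 2016.

[6] H. Yu and M. J. Neely, "A New Backpressure Algorithm for Joint Rate Control and Routing with Vanishing Utility Optimality Gaps and Finite Queue Lengths," arXiv:1701.04519, 2017.

[7] S. Wang and N. Shroff, "Towards Fast-Convergence, Low-Delay and Low-Complexity Network Optimization," arXiv:1707.05398, 2017.

[8] B. Turan, S. Hutchinson, and M. Alizadeh, "A Safe First-Order Method for Pricing-Based Resource Allocation in Safety-Critical Networks," arXiv:2310.03808, 2023.

[9] X. Lin and N. B. Shroff, "The Impact of Imperfect Scheduling on Cross-Layer Congestion Control in Wireless Networks," *IEEE/ACM Transactions on Networking*, vol. 14, no. 2, 2006.

[10] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, "The Method of Inscribed Ellipsoids," *Soviet Mathematics Doklady*, vol. 37, 1988.

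[11] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy Certificates for Computational Problems with Convex Structure," *Mathematics of Operations Research*, vol. 35, no. 1, 2010.

[12] I. Bárány and V. S. Grinberg, "On Some Combinatorial Questions in Finite-Dimensional Spaces," *Linear Algebra and its Applications*, vol. 41, 1981.

[13] A. Liu, R. Paes Leme, and J. Schneider, "Optimal Contextual Pricing and Extensions," in *Proceedings of ACM-SIAM SODA*, 2021.

[14] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider, "Contextual Recommendations and Low-Regret Cutting-Plane Algorithms," arXiv:2106.04819, 2021.

[15] P. Dewasurendra, "Multiscale Reward Hedging from Correct Demonstrations," arXiv:2608.06825, 2026.

[16] Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, and D. Wang, "Efficient Online Inverse Optimization with $O(d)$ Regret," arXiv:2609.13440, 2026.

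[17] S. Sakaue, "Tight Regret Bound for Online Inverse Linear Optimization via Multiscale Matrix Weights," arXiv:2609.26978, 2026.

[18] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff, "Optimal and Efficient Online Inverse Optimization," arXiv:2610.08735, 2026.

[19] D. Blackwell, "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, vol. 6, no. 1, 1956.
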